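# A Sharp Bound on Straight-Line Path Following for a Quadrotor Carrying a Slung Payload under Rotor Failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how closely a quadrotor with one failed rotor can keep a slung payload to a horizontal straight line. We use the full nonlinear model, with bounded nonnegative rotor thrusts and with the hanging operating mode maintained with a fixed margin. Let rotor 2 fail, and let $a=(J_3-J_2)/J_1$, where the $J_i$ are the principal moments of inertia. For $0<a\le1$, which includes flat airframes, every rest-to-rest transfer over a fixed distance in time $T\ge1$ leaves the line by at least a constant times $T^{-21/2}$. For $-1<a<0$, the bound is $T^{-21/(2+a)}$. Except at a sequence of resonant cable lengths, we construct transfers that attain these orders for large $T$, provided that two rotors can lift more than the total weight. The least time needed to traverse a tube of radius $\varepsilon$ is then of order $\varepsilon^{-2/21}$ when $0<a\le1$.

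## I. Introduction

A slung payload system (SPS) that loses a rotor may still have to carry its load through a narrow corridor. Two of the remaining rotors are opposite each other and produce torque of either sign. The third has lost its partner and produces torque of one sign only. In this paper, we determine what this restriction costs in accuracy on a straight path.

Flight after rotor failure is well established. The designs in [3], [4] give up heading control and let the vehicle spin, and [5] handles thrust limits by predictive control. The effect of one-signed thrust on controllability and static hovering is analyzed in [6], [7]. However, these works do not bound the best achievable path error. Leaving the timing along a path free can remove limitations of trajectory tracking [8]. In this spirit, [9]–[11] make a path exactly invariant for a quadrotor with a failed or hijacked rotor. The asymptotic cost of approximating an infeasible path is studied in [12], [13], but in a sub-Riemannian framework whose inputs take both signs.

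The closest work is that of Al Lawati and Akhtar [1]. Their quasi-static feedback keeps the payload of a faulty SPS exactly on a horizontal path, and the motion along the path can be assigned freely. They note that nonnegativity of the thrusts needs a separate check. We show that on a straight line no controller passes this check while moving the payload from hover, and we find the best accuracy that remains possible.

The contributions are the following. Each concerns bounded nonnegative thrusts and motions that keep a fixed margin inside the operating mode of [1].

1. **Obstruction to exact following:** If $a>-1$, a payload that starts in steady hover and stays exactly on a horizontal line never moves (Lemma 3).
2. **Lower bound for all controllers:** If $-1<a\le1$ and $a\ne0$, every rest-to-rest transfer of duration $T\ge1$ has error at least $cT^{-21/\alpha}$, where $\alpha=\min\{2,2+a\}$ (Theorem 6).
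3. **Matching construction:** For the same $a$, this order is attained for large $T$ if two rotors can lift more than the weight and the pendulum frequency is not an integer multiple of the hover spin rate (Theorem 2).

To our knowledge, these are the first matching bounds on the path-following error of a multirotor under rotor failure.

The exponent $21/2$ has a simple origin. Twice per revolution, the two opposite rotors line up with the path. In a window of length $\delta$ around that instant, they can change the pitch by order $\delta^2$. This causes a lateral torque of order $\delta$, which reaches the payload through six integrations and displaces it by order $\delta^7$. Repeated pitch changes carry the payload a distance of order $\delta^2T^3$, so $\delta\asymp T^{-3/2}$. Most of the work lies in showing that no other use of the nonlinear dynamics does better.

Section II gives the model and Section III states the problem. Section IV constructs the transfers, and Section V proves the lower bound. Section VI gives an example, and Section VII concludes.

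## II. Modeling

We use the model of [1], which adds rotational damping to that of [2]. In a north-east-down frame, $p$ is the payload position, $q$ is the unit vector from the vehicle to the payload, and $\omega\perp q$ is the angular velocity of the cable. The vehicle has attitude $R=[b_1\ b_2\ b_3]$ and body angular velocity $\Omega$. Its inertia $J=\mathrm{diag}(J_1,J_2,J_3)$ and damping $k_\Omega=\mathrm{diag}(k_1,k_2,k_3)$ are positive definite.

Let $m_q$ be the vehicle mass, $M$ the total mass, $L$ the cable length and $u_t$ the total thrust. Put $\Lambda=m_qL/M$, $U=u_t/M$ and $N=\Lambda\|\omega\|^2+U\langle b_3,q\rangle$. The dynamics are

$$\ddot p=ge_3-Nq,\qquad \dot q=\omega\times q,\qquad \Lambda\dot\omega=U\,q\times b_3,\tag{1a}$$

$$\dot R=R\hat\Omega,\qquad \dot\Omega=J^{-1}(\tau-\Omega\times J\Omega)-k_\Omega\Omega.\tag{1b}$$

Rotor 2 has failed. With arm length $\ell>0$ and drag-to-thrust ratio $c_d>0$, the remaining thrusts give

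$$u_t=f_1+f_3+f_4,\qquad \tau=\mathrm{col}\big(\ell f_4,\ \ell(f_3-f_1),\ c_d(u_t-2f_4)\big).\tag{2}$$

Let $y=p-\Lambda q$ be the center of mass. Put $H_0=g-\Lambda\|\omega\|^2q_3$ and $H_1=\langle b_3,q\rangle q_3$. Then (1a) implies

$$\ddot y=ge_3-Ub_3,\qquad \ddot p_3=H_0-H_1U.\tag{3}$$

Define

$$a=\frac{J_3-J_2}{J_1},\qquad \sigma=\frac{\ell f_4}{J_1},\qquad r=\frac{c_dMg}{J_3k_3},\qquad \omega_0=\sqrt{g/\Lambda}.$$

Here $r$ is the spin rate in steady hover and $\omega_0$ is the pendulum frequency. With $a'=(J_2-J_1)/J_3$ and $a''=2c_dJ_1/(\ell J_3)$, the first and third Euler equations read

$$\dot\Omega_1+k_1\Omega_1+a\Omega_2\Omega_3=\sigma,\tag{4}$$

$$\dot\Omega_3+k_3\Omega_3=k_3rU/g-a'\Omega_1\Omega_2-a''\sigma.\tag{5}$$

As in [1], we write $R=R_y(\theta)R_x(\phi)R_z(\psi)$ and abbreviate sine, cosine and tangent by $s_x,c_x,t_x$. Then $b_3=\mathrm{col}(s_\theta c_\phi,-s_\phi,c_\theta c_\phi)$. With $w=c_\phi\dot\theta$, the kinematics are

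$$\Omega_1=s_\psi w+c_\psi\dot\phi,\qquad \Omega_2=c_\psi w-s_\psi\dot\phi,\qquad \dot\psi=\Omega_3+t_\phi w.\tag{6}$$

## III. Problem Formulation

The path is the line $\mathcal C=\{p:p_2=p_3=0\}$. Thus $\theta$ tilts the thrust along the path, and $\phi$ tilts it across the path. The *error* of a motion is $\sup_t\mathrm{dist}(p(t),\mathcal C)$. Fix a thrust limit $F$, a margin $\rho\in(0,1)$ and a distance $D>0$.

**Problem 1 (Straight transfer).** Consider solutions of (1), (2) on $\mathbb R$ that meet the following goals.

- **G1** The thrusts $f_1,f_3,f_4$ are measurable with values in $[0,F]$, and $\Omega$ is bounded.
- **G2** At all times,
$$q_3\ge\rho,\qquad\langle b_3,q\rangle\ge\rho,\qquad H_0\ge\rho g.\tag{7}$$
- **G3** $p(t)=0$ for $t\le0$, and $p(t)=De_1$ for $t\ge T$.

Determine the order, as $T\to\infty$, of the infimum $E(T)$ of their errors.

A solution satisfying G1 and G2 is called *admissible*. The inequalities (7) are those that define the operating mode $\mathcal X_d$ of [1] at constant height, with a margin added. No controller structure is imposed.

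**Assumption 1.** $F>Mg/2$, $-1<a\le1$ and $a\neq0$.

The triangle inequalities for moments of inertia give $|a|\le1$ for every rigid body. Hence the assumption excludes only the physical values $a=0$ and $a=-1$. We set

$$\alpha=\min\{2,\,2+a\}\in(1,2].$$

The positive constants $c,C$ may change from line to line. They depend only on the model parameters and on $F,\rho,D$. Differential relations are understood almost everywhere.

## IV. Solution Using Spin-Synchronized Pulses

We keep $p_3\equiv0$, prescribe $p_2$ and $\dot\theta$, and recover the thrusts. By the flatness relations of [2], the equations (1a) hold if

$$q=\frac{ge_3-\ddot p}{\|ge_3-\ddot p\|},\qquad\omega=q\times\dot q,\qquad Ub_3=ge_3-\ddot p+\Lambda\ddot q.\tag{8}$$

Near hover, (8) makes $\theta,\phi,U$ smooth functions of $\ddot p,p^{(3)},p^{(4)}$. To first order,

$$g\theta=-\ddot p_1-p_1^{(4)}/\omega_0^2,\qquad g\phi=\ddot p_2+p_2^{(4)}/\omega_0^2,\qquad U=g.$$

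Let $\xi=\mathrm{col}(p_1,\dot p_1,\ddot p_1,p_1^{(3)},\theta)$, let $\bar\xi$ consist of its last three entries, and let $\zeta=\mathrm{col}(\ddot p_2,p_2^{(3)},p_2^{(4)})$. Solving for $p_1^{(4)}$ by the implicit function theorem gives

$$\dot\xi=A_c\xi+e_5\dot\theta+O(\|\bar\xi\|^2+\|\zeta\|^2),\qquad U=g+O(\|\bar\xi\|^2+\|\zeta\|^2),\qquad\phi=\Phi(\bar\xi,\zeta).\tag{9}$$

The remainders and $\Phi$ are smooth functions of $(\bar\xi,\zeta)$, and $\Phi(\bar\xi,0)=0$. The matrix $A_c$ represents $p_1^{(4)}=-\omega_0^2(\ddot p_1+g\theta)$. Its characteristic polynomial is $z^3(z^2+\omega_0^2)$, and $(A_c,e_5)$ is controllable.

By (4) and (6), the required input of rotor 4 is

$$\sigma=s_\psi\dot w+c_\psi\ddot\phi+(\dot\psi+a\Omega_3)\Omega_2+k_1\Omega_1.\tag{10}$$

After substituting (10), equations (5) and (6) form an ordinary differential equation for $(\psi,\Omega_3)$. The second Euler equation then determines $\tau_2$, and (2) determines the thrusts. This gives an exact solution of (1), (2). The difficulty is to keep $\sigma\ge0$.

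Let $P_6(x)=(231x^6-315x^4+105x^2-5)/16$ be the sixth Legendre polynomial. Define

$$W_0(x)=\int_0^1z^a\big(P_6(z)-P_6(xz)\big)\,dz,\qquad S=(1+a)\int_0^1z^aP_6(z)\,dz=\frac{a(a-2)(a-4)}{(a+3)(a+5)(a+7)}.$$

The constant $S$ has the sign of $a$. We have

$$xW_0'+(1+a)W_0+P_6=S,\qquad W_0(\pm1)=0,\qquad\int_{-1}^1W_0\,dx=\frac{2S}a.\tag{11}$$

The first identity is checked on monomials. The second holds because $P_6$ is even, and the third follows by integrating the first.

If $a>0$, put $W=W_0$. If $a<0$, put $W=-W_0-\gamma\max\{x,0\}$ with $\gamma=|S|/4$. In both cases,

$$xW'+(1+a)W+\mathrm{sgn}(a)P_6\ge|S|/2\qquad\text{on }[-1,1].\tag{12}$$

The *pulse* of width $\delta$ and amplitude $\lambda>0$ is given, for $|t|\le\delta$, by

$$\dot\theta=\lambda\delta\,W(t/\delta),\qquad p_2=\mathrm{sgn}(a)\,\frac{\lambda g\omega_0^2r}{2^6\,6!}\,\delta^7\Big(1-\frac{t^2}{\delta^2}\Big)^6.\tag{13}$$

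If $a<0$, we continue $\dot\theta$ continuously on $[\delta,t_*]$ by the tail

$$\dot\theta=-\lambda K\big(t^{-1-a}-t_*^{-1-a}\big),\qquad K=\frac{\gamma\delta}{\delta^{-1-a}-t_*^{-1-a}}.\tag{14}$$

The constant $t_*\le\min\{1,1/r,1/\omega_0\}$ is chosen below. At all other times, $\dot\theta$ and $p_2$ vanish.

Put $\Delta=\delta^\alpha$. As $\delta\to0$, the measure $\dot\theta\,dt/(\lambda\Delta)$ has bounded total variation and converges weakly to a nonzero measure $\nu$ of one sign. For $a>0$, $\nu$ is the mass $2S/a$ at $0$. For $a<0$, it has density $-\gamma(t^{-1-a}-t_*^{-1-a})$ on $(0,t_*)$. Define

$$A=e^{A_c\pi/r},\qquad\Gamma=A\int e^{-A_ct}e_5\,d\nu(t).$$

**Lemma 1.** *Under Assumption 1, there are $t_*,\lambda_0,K_1>0$ such that the following holds for each $\lambda_-\in(0,\lambda_0)$ and all sufficiently small $\delta$. Suppose that at $t=-\delta$ we have $\psi=-r\delta$ and*

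$$|\dot p_1|\le\Delta^{1/4},\qquad\|\bar\xi\|\le\Delta^{3/5},\qquad|\Omega_3-r|\le K_1\Delta.\tag{15}$$

*Apply the pulse with $\lambda\in[\lambda_-,\lambda_0]$ until $\psi=\pi-r\delta$. This step lasts $\pi/r+O(\Delta)$, satisfies (7), and uses thrusts in $[0,F]$. Its final values depend continuously on $(\xi,\Omega_3,\lambda)$ and satisfy, uniformly as $\delta\to0$,*

$$\xi^+=A\xi+\lambda\Delta\Gamma+o(\Delta),\qquad|\Omega_3^+-r|\le K_1\Delta.\tag{16}$$

*Proof.* We work on $[-\delta,2\pi/r]$. The pulse satisfies

$$\int\big(|\dot\theta|+(|t|+\delta)|\ddot\theta|\big)dt\le C\Delta,\qquad|\ddot\theta|\le C\lambda,\qquad\zeta=O(\delta^3).$$

Hence $\bar\xi=O(\Delta^{3/5})$, and the remainders in (9) are $o(\Delta)$. The first two time derivatives of $\bar\xi$ are bounded. Since $\Phi(\bar\xi,0)=0$, the derivatives of $\Phi$ with respect to $\bar\xi$ alone are $O(\delta^3)$. On $[-\delta,\delta]$, the chain rule and Rodrigues' formula therefore give

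$$\phi=O(\delta^3),\qquad\dot\phi=O(\delta^2),\qquad\ddot\phi=\mathrm{sgn}(a)\lambda r\delta P_6(t/\delta)+o(\delta).$$

For $t\ge\delta$, we have $\phi=0$.

*Spin.* As long as $|\Omega_3-r|\le r/2$, we have $|s_\psi|\le C(|t|+\delta)$. Then (10) gives $\int(|\sigma|+|\Omega_1\Omega_2|)\,dt\le C\Delta$, and (5) yields

$$|\Omega_3(t)-r|\le K_1\Delta e^{-k_3(t+\delta)}+C_1\Delta,$$

with $C_1$ independent of $K_1$. Choose $K_1$ so that $K_1e^{-k_3\pi/(2r)}+C_1\le K_1$. For small $\delta$, the estimate persists on the whole interval, and $\dot\psi=r+O(\Delta)$. This proves the claims on the duration and on $\Omega_3^+$. Continuity follows because the final section is crossed transversally.

*Sign of $f_4$.* For $t=\delta x$ with $|x|\le1$, we have $s_\psi=r\delta x+o(\delta)$, $\dot w=\lambda W'+o(1)$, $\Omega_2=\lambda\delta W+o(\delta)$ and $\Omega_1=O(\delta^2)$. By (10) and (12),

$$\sigma=\lambda r\delta\big(xW'+(1+a)W+\mathrm{sgn}(a)P_6\big)+o(\delta)>0.$$

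On the tail, $\Delta=o(\delta)$ gives $s_\psi=rt+O(t^2)$ and $\Omega_3c_\psi=r+O(t)$. The implied constants do not depend on $t_*$ once $\delta$ is small. Since $t^{-a}\le1$ there,

$$\sigma=r\big(t\ddot\theta+(1+a)\dot\theta\big)+O(\lambda Kt^{-a})=\lambda K\big(r(1+a)t_*^{-1-a}+O(1)\big).$$

This is positive for a small fixed $t_*$. After the pulse, $\Omega_1=\Omega_2=0$ and $\sigma=0$.

*Other constraints.* We have $f_4=o(1)$, $u_t=Mg+o(1)$ and $|\tau_2|\le C\lambda_0+o(1)$. Thus $f_1$ and $f_3$ equal $Mg/2+O(\lambda_0)+o(1)$, and they lie in $(0,F)$ for a small fixed $\lambda_0$. The inequalities (7) hold because $q,b_3\to e_3$ and $\omega\to0$.

Finally, variation of constants in (9) gives (16). The $O(\Delta)$ deviation of the duration contributes $O(\Delta\|A_c\xi\|)=o(\Delta)$, since $A_c\xi$ does not involve $p_1$. ∎

Rotating space by $\pi$ about the vertical maps solutions to solutions with the same thrusts. It sends $(\xi,p_2,\psi)$ to $(-\xi,-p_2,\psi+\pi)$. Hence steps can be concatenated, and while (15) holds they obey

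$$\xi_{j+1}=A\xi_j+(-1)^j\lambda_j\Delta\Gamma+o(\Delta),\qquad\lambda_j\in[\lambda_-,\lambda_0].\tag{17}$$

We steer (17) by the standard approach to controllability with positive inputs [14]. We use Pólya's theorem [15, Thm. 56]: if a real polynomial is positive on $[0,\infty)$, then its product with every sufficiently high power of $1+z$ has only positive coefficients.

**Theorem 2.** *Let Assumption 1 hold and let $\omega_0/r\notin\mathbb Z$. Then $E(T)\le CT^{-21/\alpha}$ for all large $T$. The bound is attained with $p_3\equiv0$.*

*Proof.* We first show that $(A,\Gamma)$ is controllable. Since $\omega_0/r\notin\mathbb Z$, the eigenvalues $z\in\{0,\pm i\omega_0\}$ of $A_c$ have distinct images $e^{z\pi/r}$. Thus $A$ and $A_c$ have the same left eigenvectors $l$. For each of them,

$$l\Gamma=e^{z\pi/r}\,(le_5)\int e^{-zt}d\nu(t).$$

Here $le_5\neq0$ because $(A_c,e_5)$ is controllable. The integral is nonzero because $\nu$ has one sign and $\omega_0t_*<\pi/2$. The Hautus test gives controllability.

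The characteristic polynomial of $-A$ is $(z+1)^3\big(z^2+2z\cos(\pi\omega_0/r)+1\big)$, which is positive on $[0,\infty)$. By Pólya's theorem, there is a polynomial $Q(z)=\sum_{i<n_0}Q_iz^i$ with all $Q_i>0$, with $n_0\ge6$ even, and with $Q(-A)=0$. The linear map

$$\mathcal L\lambda=\sum_{j=0}^{n_0-1}(-1)^j\lambda_jA^{n_0-1-j}\Gamma$$

is onto $\mathbb R^5$. It vanishes at the vector with entries $\bar\lambda_j=\lambda_0Q_{n_0-1-j}/(2\max_iQ_i)$. Set $\lambda_-=\frac12\min_j\bar\lambda_j$, and let $\mathcal L^+$ be a linear right inverse of $\mathcal L$. Choose a closed ball $\mathcal B$ about $0$ such that $\bar\lambda+\mathcal L^+\mathcal B\subset[\lambda_-,\lambda_0]^{n_0}$.

Let $n$ be the largest multiple of $n_0$ with $2\pi n/r\le T$. Define $\delta$ by $\Delta=K_2n^{-3}$, where $K_2$ is a large constant. Fix a smooth $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $p^*(t)=D\chi(rt/(\pi n))$ and

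$$\xi_j^*=\mathrm{col}\big(p^*,\dot p^*,\ddot p^*,p^{*(3)},-\ddot p^*/g\big)\big|_{t=j\pi/r}.$$

This reference solves $\dot\xi=A_c\xi$ up to terms in $p^{*(3)}$ and $p^{*(4)}$. Hence $\|\xi^*_{j+1}-A\xi_j^*\|\le Cn^{-3}$. Its velocity is $O(\Delta^{1/3})$, and its last three entries are $O(\Delta^{2/3})$.

Suppose that a block of $n_0$ steps starts with $\xi_j=\xi_j^*$ and $|\Omega_3-r|\le K_1\Delta$. For every $\lambda\in[\lambda_-,\lambda_0]^{n_0}$, induction using (17) keeps the state within $C\Delta$ of the reference during the block. So (15) holds at each step, and

$$\xi_{j+n_0}-\xi^*_{j+n_0}=\Delta\big(\mathcal L\lambda+\mathcal R(\lambda)\big),\qquad\|\mathcal R\|\le C/K_2+o(1),$$

with $\mathcal R$ continuous. Take $K_2$ large and then $T$ large. The map $z\mapsto-\mathcal R(\bar\lambda+\mathcal L^+z)$ then sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, for which the block ends exactly at $\xi^*_{j+n_0}$.

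Start from steady hover with $\psi(0)=-r\delta$, and repeat this for $n/n_0$ blocks. By time $T$ we reach $\xi=\mathrm{col}(D,0,0,0,0)$ with no pulse active. The inputs $f_1=f_3=Mg/2$, $f_4=0$ then keep the payload at rest. By (13), the error is at most $C\delta^7\le CT^{-21/\alpha}$. ∎

## V. Lower Bound Analysis

Consider any admissible motion. By (7), $\|\omega\|\le C$. The equation for $\Omega$ is input-to-state stable with respect to $\tau$ [1, Lemma 2]. Sending the initial time to $-\infty$ therefore gives $\|\Omega\|\le C$. Hence $\dot p,q,\omega,R,\Omega$ are Lipschitz with a uniform constant.

Put $s=|s_\psi|$ and $X=e^{k_1t}s^a\Omega_1$. By (6), $\Omega_1\cot\psi=\Omega_2+\dot\phi/s_\psi$. Where $s>0$, equation (4) thus becomes

$$\dot X=e^{k_1t}s^a\Big(\sigma+a\,\frac{\dot\psi\,\dot\phi}{s_\psi}+a\,t_\phi w\,\Omega_2\Big).\tag{18}$$

Since $\sigma\ge0$, only lateral tilting can decrease $X$.

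**Lemma 3.** *Let $a>-1$. Every admissible motion with zero error has $\phi=\Omega_1=\Omega_2=0$ and $\Omega_3\ge\rho r$ at all times. If also $p=0$ for $t\le0$, then $p\equiv0$.*

*Proof.* Since $\ddot p_3=0$, (3) and (7) give $U\ge\rho g$ and $N>0$. Then $\ddot p_2=0$ gives $q_2=0$. Hence $y_2=0$, and (3) gives $\phi=0$. Thus $w=\dot\theta$, $\dot\psi=\Omega_3$ and $\Omega_1=s_\psi w$. The angle $\theta$ is bounded, because (7) excludes $b_3=-e_3$.

Let $(t_0,t_1)$ be a component of $\{s>0\}$. By (18), $X=\pm e^{k_1t}s^{1+a}w$ is nondecreasing on it. Also $X\to0$ as $t\downarrow t_0$, even if $t_0=-\infty$. If $t_1<\infty$, then $X\to0$ at $t_1$ too, so $w=0$ on the component.

Suppose that $t_1=\infty$. Then $X\ge0$, so $\dot\theta$ has one sign and is integrable at $+\infty$. The same integrability holds for $\Omega_1$ and $\Omega_2$, and by (4) for $\sigma$. Integrating (5) with $U\ge\rho g$ gives $\psi\to\infty$, which contradicts $s>0$.

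Hence $w=0$ on $\{s>0\}$, and $\Omega_1\equiv0$. On $\{s=0\}$ we have $\Omega_3=\dot\psi=0$ almost everywhere. Thus $\Omega_2\Omega_3=0$, and (4) gives $\sigma=0$. The bounded solution of (5) then satisfies $\Omega_3\ge\rho r$. So the zeros of $s$ are isolated, and $w\equiv0$.

If $p=0$ for $t\le0$, it follows that $b_3\equiv e_3$ and $y_1\equiv0$. Then $\ddot p_1=-(N/\Lambda)p_1$, which forces $p_1\equiv0$. ∎

From now on, Assumption 1 holds and the error is at most $\varepsilon=\delta^7$, where $\varepsilon>0$ is small. We claim that, uniformly over all such motions and all times,

$$|\phi|+|\Omega_1|+|\Omega_2|=o(1),\qquad\Omega_3\ge\rho r-o(1)\qquad(\varepsilon\to0).$$

Otherwise, take a sequence of counterexamples and shift the offending times to $0$. Subtracting an affine function of time from $p_1$ preserves (1), so we may assume $p_1(0)=\dot p_1(0)=0$. Along a subsequence, the states converge locally uniformly and the thrusts converge weak-$*$. The system is affine in the thrusts, so the limit is an admissible motion with zero error. This contradicts Lemma 3.

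In particular, the Euler angles are valid and $c\le\dot\psi\le C$. Define

$$B=\sup_t\big(|\Omega_1|+|\Omega_2|\big),\qquad b=B+\delta\le\tfrac12,\qquad d=s+b.$$

Landau's inequality $\|\dot f\|_\infty^2\le2\|f\|_\infty\|\ddot f\|_\infty$ gives $|\dot p_3|\le C\varepsilon^{1/2}$. The next lemma is a one-sided estimate of the same type for the lateral motion.

**Lemma 4.** *At all times,*

$$|\dot\phi|\le C\varepsilon^{1/6}d^{5/6},\qquad|\phi|\le C\varepsilon^{1/3}d^{2/3},\qquad|\dot y_2|\le C\varepsilon^{1/2}d^{1/2}.\tag{19}$$

*Proof.* Fix $t$, write $d=d(t)$, and put $h=(\varepsilon/d)^{1/6}$. Then $c\varepsilon^{1/6}\le h\le\delta$. By (3) and (7), $U\ge\rho g-\ddot p_3$ and $N\ge\rho U\ge0$. Since $|\dot p_3|\le C\varepsilon^{1/2}$, both $U$ and $N$ have mean at least $c$ on every interval of length at least $h/64$.

We use the following observation. Suppose that $\ddot Y=\pm VZ$ on an interval of length $l\in[h/16,h]$, where $V\in\{U,N\}$ and $Z$ is continuous with $|Z|\ge m>0$. Then $|Y|\ge cmh^2$ on some subinterval of length $l/16$. Indeed, $\dot Y$ is monotone and changes by at least $cml$ on each middle quarter. So $|\dot Y|\ge cml$ on one of the outer quarters, and the same argument applies to $Y$ there.

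Apply this to $\ddot p_2=-Nq_2$. Every interval of length $h/16$ contains a point with $|q_2|\le C\varepsilon h^{-2}$. At that point, $|y_2|\le C\varepsilon h^{-2}=Cdh^4$. Now apply the observation to $\ddot y_2=Us_\phi$. Every interval of length $h$ contains a point with $|\phi|\le Cdh^2$. By the mean value theorem, each of $[t-4h,t-h]$ and $[t+h,t+4h]$ contains a point with $|\dot\phi|\le Cdh$.

On $[t-4h,t+4h]$, equations (4) and (6) give

$$\ddot\phi=c_\psi\dot\Omega_1-s_\psi\dot\Omega_2-\dot\psi w=c_\psi\sigma+O(d).$$

If $c_\psi$ vanishes somewhere on this interval, then $d\ge1/2$ and $|\ddot\phi|\le Cd$. Otherwise, $\sigma\ge0$ implies that $\ddot\phi\ge-Cd$ throughout, or that $\ddot\phi\le Cd$ throughout. In each case, comparison with the two points just found gives $|\dot\phi|\le Cdh$ on $[t-h,t+h]$.

It follows that $|\phi|+|\ddot y_2|\le Cdh^2$ on $[t-h,t+h]$. Both outer quarters of this interval contain points with $|y_2|\le Cdh^4$, so $|\dot y_2(t)|\le Cdh^3$. Substituting $h$ gives (19). ∎

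**Lemma 5.** *We have $b\le C\delta$. Moreover, $|\Omega_1|\le C\delta^{2+a}s^{-a}+C|\phi|/s$ wherever $s\ge b$.*

*Proof.* Put $\mu=(\delta/b)^{7/6}\le1$ and $\beta=\mu^{(1+a)/2}b^{2+a}$. Then $\varepsilon^{1/6}=\mu b^{7/6}$, and (19) gives

$$|\dot\phi|\le C\mu bd,\qquad|\phi|\le C\mu^2bd^2.\tag{20}$$

Consider a *half-turn*, that is, the interval between two consecutive zeros of $s$. Shift time so that it starts at $0$. Its length lies in $[c,C]$, and $s$ is comparable to the time to the nearer endpoint. With $G=ae^{k_1t}s^a\Omega_3/s_\psi$, equations (6) and (18) give

$$\dot X=e^{k_1t}s^a\sigma+G\dot\phi+O(s^{a-1}b^2|\phi|).\tag{21}$$

*The two layers $\mu b\le s\le b$.* At $s=\mu b$, we have $|\Omega_1|\le s|w|+|\dot\phi|\le C\mu b^2$. Hence $|X|\le C\beta$ there. Inside the layers, (20) and (21) give $\dot X\ge-C\mu b^2s^{a-1}$. The total decrease of $X$ in either layer is therefore at most

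$$C\mu b^{2+a}\int_\mu^1x^{a-1}dx\le C\beta.$$

Write $[t',t'']$ for the part of the half-turn where $s\ge b$. We have shown that

$$X(t')\ge-C\beta,\qquad X(t'')\le C\beta.\tag{22}$$

*The middle interval $[t',t'']$.* Here we integrate $G\dot\phi$ by parts twice, using the height constraint. By (5),

$$\dot G=G_0+G_1U+O(s^{a-1}\sigma),$$

where the $G_i$ are Lipschitz on $[t',t'']$ and satisfy $|G_i|\le Cs^{a-2}$ and $|\dot G_i|\le Cs^{a-3}$. By (3), $1=(H_1U+\ddot p_3)/H_0$ and $Us_\phi=\ddot y_2$. Hence

$$\dot G\phi=G_2\ddot y_2+G_3\phi\ddot p_3+O(s^{a-1}|\phi|\sigma),$$

where $G_2=(G_1+G_0H_1/H_0)\,\phi/s_\phi$ and $G_3=G_0/H_0$ obey the same bounds. Define

$$Y=X-G\phi+G_2\dot y_2+G_3\phi\dot p_3.$$

Then (21) becomes

$$\dot Y=e^{k_1t}s^a\sigma\big(1+O(|\phi|/s)\big)+\dot G_2\dot y_2+\dot p_3\tfrac{d}{dt}(G_3\phi)+O(s^{a-1}b^2|\phi|).$$

On $[t',t'']$ we have $d\le2s$, so (19) gives $|\phi|/s\le C\delta^2$. The first term is therefore nonnegative. Using (19), $|\dot p_3|\le C\varepsilon^{1/2}$ and $a\le1$, we obtain

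$$\dot Y\ge-C\varepsilon^{1/2}s^{a-5/2}-C\varepsilon^{1/3}b^{1+a}.$$

Thus the total decrease of $Y$ is at most $C\mu^3b^{2+a}+C\mu^2b^{a+10/3}\le C\beta$.

The last two terms of $Y$ are bounded by $C\varepsilon^{1/2}s^{a-3/2}\le C\beta$. At $t'$ and $t''$, (20) gives $|G\phi|\le C\beta$. So (22) holds with $Y$ in place of $X$. Together with the bound on the total decrease, this gives $|Y|\le C\beta$ on $[t',t'']$.

In particular, $|X|\le C\beta$ at both ends of each layer, and hence throughout the layers. We conclude that

$$|\Omega_1|\le C\beta s^{-a}+C|\phi|/s\qquad\text{wherever }s\ge\mu b.\tag{23}$$

*The bound on $b$.* By (6), $|\Omega_2|\le(|\Omega_1|+|\dot\phi|)/s$. Where $s\ge\mu^{1/4}b$, we have $d/s\le2\mu^{-1/4}$. There, (20) and (23) give

$$|\Omega_1|+|\Omega_2|\le Cb\big(\mu^{(1+a)/4}+\mu^{3/2}+\mu^{3/4}\big).$$

Every other time is within $C\mu^{1/4}b$ of such a time, and $\Omega$ is Lipschitz. Hence

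$$B\le Cb\big(\mu^{(1+a)/4}+\mu^{1/4}\big).$$

If $B\le\delta$, then $b\le2\delta$. Otherwise $b\le2B$, so the last inequality forces $\mu\ge c$. In both cases $b\le C\delta$. Then $\beta\le C\delta^{2+a}$, and (23) finishes the proof. ∎

**Theorem 6.** *Let Assumption 1 hold. There is $\varepsilon_0>0$ such that every admissible motion with error at most $\varepsilon\le\varepsilon_0$ satisfies*

$$|\theta(t_2)-\theta(t_1)|\le C\varepsilon^{\alpha/7}\big(1+|t_2-t_1|\big)\qquad\text{for all }t_1,t_2.\tag{24}$$

*Consequently, $E(T)\ge cT^{-21/\alpha}$ for all $T\ge1$. If also $\omega_0/r\notin\mathbb Z$, then, as $T\to\infty$,*

$$E(T)\asymp\begin{cases}T^{-21/2},&0<a\le1,\\[2pt] T^{-21/(2+a)},&-1<a<0.\end{cases}$$

*Proof.* It suffices to prove (24) within one half-turn. By Lemma 5, the part where $s\le b$ has length $O(\delta)$, and $|\dot\theta|\le C\delta$. This part contributes $O(\delta^2)$.

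Where $s\ge b$, (6) gives

$$\dot\theta=\frac{\Omega_1}{c_\phi s_\psi}-\cot\psi\,\frac{d}{dt}\int_0^\phi\frac{dz}{\cos z}.$$

Integrate the second term by parts. The boundary terms are $O(|\phi|/s)=O(\delta^2)$. By Lemmas 4 and 5, the change of $\theta$ over any subinterval is at most

$$C\delta^2+C\int_\delta^1\big(\delta^{2+a}x^{-1-a}+\delta^{7/3}x^{-4/3}\big)dx\le C\delta^\alpha.$$

This proves (24).

Now let the motion also satisfy G3. While the payload rests, $q=b_3=e_3$. So $\theta(0)=y_1(0)=\dot y_1(0)=0$ and $y_1(T)=D$. By (3) and (24), $|\ddot y_1|\le C|\theta|\le C\varepsilon^{\alpha/7}(1+t)$. Integrating twice gives $D\le C\varepsilon^{\alpha/7}T^3$, which is the lower bound. Motions with error above $\varepsilon_0$ satisfy it trivially. Theorem 2 supplies the upper bound. ∎

In summary, G1–G3 cannot be met with zero error. Away from resonance, the least transfer time inside a tube of radius $\varepsilon$ is of order $\varepsilon^{-\alpha/21}$.

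**Remark 1.** These results do not contradict [1, Theorem 3], whose inputs are unconstrained. Lemma 3 shows that any controller that moves the payload from steady hover while keeping it exactly on a line must violate G1 or G2.

**Remark 2.** The lower bound remains valid under motor lag or rate limits, since these only restrict the thrusts further. The construction is open loop, and it lets the thrusts jump, as the model permits.

## VI. Example

Consider a flat airframe, so that $J_3=J_1+J_2$ and $a=1$. The inertia $\mathrm{diag}(0.03,0.03,0.06)\ \mathrm{kg\,m^2}$ of [11] is of this kind. Then

$$S=\frac1{64},\qquad W(x)=\frac{21}{128}(1-x^2)(1-9x^2+11x^4).$$

One pulse changes the pitch by exactly $\lambda\delta^2/32$. It moves the payload off the line by at most $\lambda g\omega_0^2r\delta^7/46080$. To leading order, rotor 4 supplies the constant thrust $J_1\lambda r\delta/(64\ell)$ during the pulse, and it is off between pulses. The resonant cable lengths are $L=Mg/(m_qr^2j^2)$ for $j=1,2,\dots$. For all other lengths, $E(T)\asymp T^{-21/2}$ when $F>Mg/2$.

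The inertia used in [10] has $a\approx-1/3$ and falls in the other regime, with exponent about $12.6$. The inertia simulated in [1] has $a=2$, which violates the triangle inequality for rigid bodies. Lemma 3 applies to it, but Theorems 2 and 6 do not.

## VII. Conclusions

This paper determined the best straight-line accuracy of a quadrotor carrying a slung payload after a complete rotor failure, with bounded nonnegative thrusts and a fixed operating margin. Under Assumption 1 and away from resonant cable lengths, the least rest-to-rest error is of order $T^{-21/\min\{2,\,2+a\}}$. The lower bound comes from an almost monotone weighted roll rate, and pulses synchronized with the spin attain it. The case $J_2=J_3$ and the upper bound at resonance are not settled here.
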